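# The Variance Test Needs No Variance: Sharp Guarantees for Big Batch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Big batch SGD enlarges its batch until the sample variance is small relative to the gradient estimate, and then steps with that same batch. The step is biased, so published analyses replace the test by an idealized one. We analyze the method as it is run and find a sharp threshold in the stepsize $\alpha$ and the test parameter $\theta$.

If $\alpha L<2(1-\theta^2)$, the analysis needs only a first moment of the noise. On Polyak–Łojasiewicz objectives, the method is then as accurate after $n$ samples, up to the condition number, as one gradient estimate built from all $n$ samples. This dependence on $n$ is minimax optimal, and it requires neither clipping nor knowledge of the noise. If $\alpha L>2(1-\theta^2)$, which includes the published choice $\theta=1$, the method can stall for a time exponential in the dimension. For general non-convex objectives, we find the exact exponent of the sample complexity under each moment bound $p>1$. It matches tuned SGD if and only if $p\ge4$.

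## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}\ \ell(x):=\mathbb E_z f(x;z),\tag{1}$$
where $f(\cdot;z)$ is differentiable, $\mathbb E_z\nabla f(x;z)=\nabla\ell(x)$, and independent samples of $z$ are available on demand. We measure cost by the number of sample gradients.

The big batch method of De, Yadav, Jacobs and Goldstein (2017) uses a constant stepsize and lets the data choose the batch size. It computes the mean $g$ and the sample variance $V$ of $K$ sample gradients, and steps along $-g$ only if
$$V/K<\theta^2\|g\|^2.\tag{2}$$
Otherwise it adds samples and tests again. The aim is to match tuned SGD without a decay schedule or any knowledge of the noise.

The theory of De et al. assumes an unbiased gradient that satisfies a population version of (2). The implemented method need not have either property. It selects batches by looking at them, and a batch that misses a rare large sample can pass (2) while pointing uphill. When the variance is infinite, the population condition cannot hold at all.

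This paper determines what the implemented test achieves.

- **A first moment suffices.** Let $m(n)$ be the worst-case mean error of an average of $n$ sample gradients. Under the Polyak–Łojasiewicz (PL) inequality, the method reaches a gap of order $\kappa^2m(n)^2/\mu$ after $n$ samples, where $\kappa=1/(\alpha\mu)$ (Theorem 1). No algorithm can guarantee less than order $m(n)^2/\mu$, whatever the curve $m$ is (Theorem 3).
- **The stepsize threshold is $\alpha L=2(1-\theta^2)$.** Below it, our bounds are dimension-free. Above it, the batch can fail to grow for $e^{\Omega(d)}$ iterations on an isotropic quadratic (Theorem 4).
- **The non-convex complexity can be determined.** We give upper and lower bounds that agree up to logarithms for every moment order $p>1$ (Theorems 2 and 5). They show that never shrinking the batch has a polynomial cost exactly when $p<4$.

### 1.1 Related work

Test (2) goes back to the norm test of Byrd et al. (2012). The published analyses of this test and its relatives generally assume exact population conditions (De et al., 2017; Bollapragada et al., 2018; Lau et al., 2024), or impose a growing minimum sample size (Shashaani et al., 2018). Jastrzębski (2026) shows that a terminating test cannot enforce the population condition in general. He analyzes a different method, under finite variance, whose batch size is fixed before sampling. We keep the original test and account for its bias.

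Heavy-tailed noise is usually modeled by a $p$-th moment bound with $p\in(1,2]$, and handled by clipping (Zhang et al., 2020) or normalization (Hübler et al., 2024). The optimal rates in those works use parameters that depend on the noise. A recent preprint (arXiv:2612.51181) adapts to unknown $p$ on non-convex problems up to logarithmic factors. Ou and Wang (2026) give tight bounds for PL objectives under a $p$-th moment. Theorem 1 needs no moment above the first, and its noise term has no logarithmic loss.

Several of our tools are classical. Test (2) is a multivariate Student statistic, and the effect of large observations on such statistics was studied by Logan et al. (1973) and Giné et al. (1997). The scale $u$ defined below is a uniform version of the $K$-function of Klass (1980).

## 2 Big Batch SGD with the Sample Variance Test

### 2.1 Preliminaries and motivation

Write $\xi=\nabla f(x;z)-\nabla\ell(x)$ for the noise at $x$. We exclude the trivial case in which it vanishes everywhere.

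**Assumption 1.** $\sup_x\mathbb E\|\xi\|<\infty$.

Define the *error curve*
$$m(k)=\sup_x\ \mathbb E\Big\|\frac1k\sum_{i=1}^k\nabla f(x;z_i)-\nabla\ell(x)\Big\|.$$
The proofs use an equivalent quantity. For real $y,k>0$, put
$$h(y)=\sup_x\mathbb E\min\Big\{\frac{\|\xi\|^2}{y^2},\frac{\|\xi\|}{y}\Big\},\qquad u(k)=h^{-1}(1/k),\qquad\psi(k)=\frac{u(k)}k.$$

**Lemma 1.** *Under Assumption 1:*

*(a) $u$ is well defined, and $\sqrt\lambda\,u(k)\le u(\lambda k)\le\lambda u(k)$ for $\lambda\ge1$. In particular, $\psi$ is non-increasing.*

*(b) Let $\xi_1,\xi_2,\dots$ be the noise vectors of fresh samples, each taken at a point determined by the earlier samples. Then*
$$\mathbb E\max_{j\le k}\Big\|\sum_{i\le j}\xi_i\Big\|\le4u(k),\qquad\mathbb E\Big(\sum_{i\le k}\|\xi_i\|^2\Big)^{1/2}\le3u(k).$$

*(c) $\psi(k)/20\le m(k)\le4\psi(k)$ for integers $k\ge1$.*

Thus $m(k)\to0$ whenever the noise norms are uniformly integrable. Some results also use the moment condition
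$$\sup_x\mathbb E\|\xi\|^p\le\sigma^p,\qquad p>1.\tag{$M_p$}$$
Let $p'=p/(p-1)$. For $p\le2$, the inequality $\min\{y^2,y\}\le y^p$ gives $\psi(k)\le\sigma k^{-1/p'}$.

For a batch of $k\ge2$ vectors $X_i$, let
$$S=\sum_iX_i,\qquad g=\frac Sk,\qquad Q=\sum_i\|X_i\|^2,$$
$$V=\frac1{k-1}\sum_i\|X_i-g\|^2,\qquad U=\frac1{k(k-1)}\sum_{i\ne j}\langle X_i,X_j\rangle.$$
For a set $I$ of sample indices, write
$$\nu(I)=\Big\|\sum_{i\in I}\xi_i\Big\|+\Big(\sum_{i\in I}\|\xi_i\|^2\Big)^{1/2}.$$

**Lemma 2.** *Let $\theta\in(0,1)$, $\vartheta=(1+\theta^2)/2$ and $\omega=\vartheta^{-1/2}-1$. Consider a batch $X_i=a+\xi_i$, $i\in I$, of size $k$.*

*(a) It passes (2) if and only if $(1-\theta^2)\|g\|^2<U$.*

*(b) It fails if $Q\ge\vartheta\|S\|^2$. In particular, it fails if $\|S-X_i\|\le\omega\|X_i\|$ for some $i$.*

*(c) If it fails, then $k\|a\|\le\sqrt2\,\nu(I)/\theta$.*

Part (a) explains why no variance is needed. The statistic $U$ contains only products of independent samples, so it is integrable under a first moment, and its mean is $\|\nabla\ell(x)\|^2$. On a passing batch, it bounds the squared length of the step.

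### 2.2 The method

Algorithm 1 is the fixed stepsize method of De et al., with their 10% increment and a general $\theta$.

> **Algorithm 1: Big batch SGD**
>
> Input: $x_0$, stepsize $\alpha$, parameter $\theta$, batch size $K_0\ge2$. For $t=0,1,\dots$:
>
> 1. Set $K=K_t$ and draw $K$ fresh sample gradients at $x_t$.
> 2. While (2) fails, enlarge the current batch to size $K\leftarrow\lceil1.1K\rceil$.
> 3. Set $x_{t+1}=x_t-\alpha g$ and $K_{t+1}=K$.

If the inner loop never ends, we put $K_{t+1}=\infty$ and $x_{t+1}=x_t$. The possible batch sizes form a *grid* whose consecutive ratios lie in $[1.1,2]$. Each grid size fails at most once in a run.

Given a budget $n$, the output $\hat x_n$ is the point at which a uniformly chosen one of the first $n$ sample gradients was evaluated.

## 3 Convergence Analysis

**Assumption 2.** $\nabla\ell$ is $L$-Lipschitz, and $\ell^\star=\inf\ell$ is finite.

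**Assumption 3.** $\|\nabla\ell(x)\|^2\ge2\mu(\ell(x)-\ell^\star)$ for all $x$, where $0<\mu\le L$.

Throughout this section, $\theta\in(0,1)$ and
$$0<\alpha L\le2r(1-\theta^2)\quad\text{for some }r<1.\tag{3}$$
Constants $c,C$, and those hidden in $\lesssim$ and $O$, depend only on $\theta$ and $r$, and on $p$ when $(M_p)$ is assumed. A tilde also hides logarithms. We write $\Delta_t=\ell(x_t)-\ell^\star$ and $\kappa=1/(\alpha\mu)$. For $\alpha\asymp1/L$, this $\kappa$ is the condition number up to a constant. All proofs are in the Supplementary Material.

The main step is a descent inequality that includes the selection bias.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Consider an iteration that starts at $x$ with batch size $K\le n$ and gap $\Delta$, and ends with batch size $K'$ and gap $\Delta^+$. Let $R=\{K'>K\}$, $q=\mathbb P(R)$, and*
$$b=\min\Big\{\psi(K/q),\ \ \psi(n)+\frac1K\,\mathbb E\big[u(\min\{K',n\});R\big]\Big\},$$
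*with $b=0$ if $q=0$. There are random variables $D,\Xi\ge0$ such that $\Delta^+\le D+\alpha\Xi^2$ and*
$$\mathbb ED\le\Delta-\frac{1-r}2\alpha\|\nabla\ell(x)\|^2+C\alpha b^2,\qquad\mathbb E\,\Xi\lesssim b,\qquad\mathbb E\,\Xi^2\lesssim q\sum_{\text{grid }k\ge K}\psi(k)^2.$$
*Moreover, $D=\Delta^+$ off $R$, and $D\ge\Delta$ on $R$.*

The second entry of $b$ charges the bias to the expected growth of the batch. Bias arises from rare large samples that a typical batch misses. When such a sample does arrive, it stays in the batch and forces growth until it no longer dominates. Since the batch never shrinks, these charges form a geometric sum.

The next lemma, combined with Lemma 2(c), limits how large a failing batch can be.

**Lemma 4.** *Number the samples of a run consecutively, and let $n\ge2$. There are random variables $M,Y\ge0$ such that $\nu(I)\le M+Y\sqrt{|I|}$ for every interval $I\subseteq\{1,\dots,n\}$. They can be chosen as follows.*

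*(a) Under Assumption 1, $Y=0$ and $\mathbb EM\le11u(n)$.*

*(b) Under $(M_p)$ with $p>2$, $\mathbb EM\lesssim\sigma n^{1/p}\log n$ and $\mathbb EY^2\lesssim\sigma^2\log^2n$.*

We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3 and (3), for all $n\ge K_0$ and $\epsilon>0$,*
$$\mathbb P\big(\ell(\hat x_n)-\ell^\star>\epsilon\big)\ \lesssim\ \frac{\kappa K_0\log(1+\Delta_0/\epsilon)}n+\frac{\kappa\,m(n)}{\sqrt{\mu\epsilon}}.\tag{4}$$
*Under $(M_p)$ with $p>2$, the last term can be replaced by*
$$\frac{\kappa\sigma\log n}{n^{1/p'}\sqrt{\mu\epsilon}}+\sqrt{\frac{\kappa\sigma^2\log^3n}{n\mu\epsilon}}.$$

The first term in (4) is the cost of deterministic gradient descent. The second is the error of one batch containing every sample of the run. The algorithm uses none of $m,\mu,\Delta_0,\epsilon$.

Without the PL inequality, we bound the cost of reaching a small gradient.

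**Theorem 2.** *Assume $(M_p)$, Assumption 2 and (3). Let*
$$N=1+\frac{\Delta_0}{\alpha\epsilon^2}+\frac{(\sigma/\epsilon)^{\max\{2,p'\}}}{K_0}.$$
*With probability at least $0.9$, Algorithm 1 produces an iterate with $\|\nabla\ell(x_t)\|\le\epsilon$ within $n$ samples, where*
$$n=\begin{cases}O\big(NK_0+(\sigma N/\epsilon)^{p'}\big),&1<p\le2,\\[2pt]\widetilde O\big(NK_0+(\sigma N/\epsilon)^{p'}+N\sigma^2/\epsilon^2\big),&p>2.\end{cases}$$

With all other parameters fixed, this is $\widetilde O(\epsilon^{-\gamma(p)})$, where
$$\gamma(p)=\begin{cases}p'(p'+1),&1<p\le2,\\3p',&2\le p\le4,\\4,&p\ge4.\end{cases}\tag{5}$$

### 3.1 Comparison to classical SGD

Under $(M_p)$ with $p\le2$, Theorem 1 reaches gap $\epsilon$ with probability $0.9$ after
$$O\Big(K_0+\kappa K_0\log(1+\Delta_0/\epsilon)+\big(\kappa\sigma/\sqrt{\mu\epsilon}\big)^{p'}\Big)\tag{6}$$
samples. At $p=2$, this proves for the implemented method the $O(1/\epsilon)$ cost that De et al. argued for the idealized one. For $p>2$ and small $\epsilon$, the cost is $\widetilde O(\kappa\sigma^2/(\mu\epsilon))$, the order attained by SGD with a schedule tuned to $\mu$ (Karimi et al., 2016).

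The dependence on $n$ in (4) is optimal for every error curve.

**Theorem 3.** *Let $m$ be the error curve of any problem satisfying Assumption 1, and let $n\ge1$ and $\mu>0$. There are two one-dimensional quadratic problems with $L=\mu$ whose error curves are everywhere at most $m$. Every algorithm that uses $n$ samples has, on one of them, a gap of at least $c\,m(n)^2/\mu$ with probability at least $3/8$. Here $c>0$ is an absolute constant.*

Lemma 3 also separates the test from the growth rule. Hold $K$ fixed and discard every failing batch without moving. The new gap is then at most $D$, and $b\le\psi(K)$. Summing gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\ell(x_t)\|^2\lesssim\frac{\Delta_0}{\alpha T}+m(K)^2.\tag{7}$$
This is the classical SGD bound with the mean squared error replaced by the squared mean error. For $p\le2$ and $K\asymp(\sigma/\epsilon)^{p'}$, it gives the optimal order $\epsilon^{-2-p'}$ of Zhang et al. (2020) with no clipping level.

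## 4 Limits of the Practical Implementation

### 4.1 The stepsize threshold is sharp

The counterexample is the quadratic model that De et al. use to derive their adaptive stepsize.

**Theorem 4.** *Let $\theta\in(0,1]$ and $2(1-\theta^2)<\alpha L<2$. Take $f(x;z)=\frac L2\|x-z\|^2$ with $z\sim\mathcal N(0,\frac{\sigma^2}{L^2d}I)$. Suppose*
$$\|\nabla\ell(x_0)\|^2\ge s^2:=\frac{\alpha L}{2-\alpha L}\cdot\frac{\sigma^2}{K_0}.$$
*There is $c>0$, depending only on $\theta$ and $\alpha L$, such that with probability at least $1-3e^{-cd}$,*
$$K_{t+1}=K_0\quad\text{and}\quad\Delta_t\ge\frac{s^2}{4L}\qquad\text{for all }t<\lfloor e^{cd}\rfloor.$$

Here $m(n)\le\sigma/\sqrt n$, so no dimension-free bound of the form (4) holds above the threshold. The noise of earlier steps keeps the true gradient large enough to pass the test. For $\alpha L\ge2$, even exact gradient descent fails on this objective.

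With $\theta=1$, every positive stepsize is above the threshold. The backtracking variant of De et al. then stalls too. On this problem, its Armijo condition with parameter $c_{\rm A}$ reads $\alpha L\le2(1-c_{\rm A})$ for every batch, so it uses one constant stepsize until the batch grows.

### 4.2 The cost of never shrinking the batch

**Theorem 5.** *Fix $\theta\in(0,1)$ and $p>1$, and assume (3).*

*(a) Suppose $\sigma^2\ge8\mu\epsilon$ and $\kappa\ge C\log(2+\kappa\sigma/\sqrt{\mu\epsilon})$. There is a problem satisfying $(M_p)$ and Assumptions 2 and 3, with $\Delta_0=4\epsilon$, on which Algorithm 1 needs $\widetilde\Omega\big((\kappa\sigma/\sqrt{\mu\epsilon})^{p'}\big)$ samples to reach gap $\epsilon$, with probability at least $0.9$.*

*(b) Fix also $\alpha,L,\sigma,K_0$ and a positive bound on $\Delta_0$. For every sufficiently small $\epsilon$, there is a problem satisfying $(M_p)$ and Assumption 2 on which Algorithm 1 needs $\widetilde\Omega(\epsilon^{-\gamma(p)})$ samples to reach gradient norm $\epsilon$, with probability at least $0.8$.*

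So the power of $\kappa$ in (6) and all the exponents in (5) are exact for this method. Tuned SGD needs $O(\epsilon^{-4})$ samples for $p\ge2$ (Ghadimi and Lan, 2013). Under a variance bound alone, Algorithm 1 needs $\widetilde\Theta(\epsilon^{-6})$. By (7), the loss comes from the growth rule: rare failures raise the cost of every later iteration.

## 5 Conclusion

Below the threshold $\alpha L=2(1-\theta^2)$, the sample variance test controls its own selection bias and needs only a first moment. On PL objectives it attains the optimal dependence on the number of samples for every error curve. Above the threshold it can mistake its own noise for signal for an exponentially long time.

Our guarantees require an upper bound on $L$, and they depend polynomially on the inverse failure probability. We have not treated the boundary case $\alpha L=2(1-\theta^2)$, or proved positive results for the line search and Barzilai–Borwein variants.

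# Supplementary Material

## A Proof of Lemma 1

For $\lambda\ge1$ we have $\lambda^{-2}h(y)\le h(\lambda y)\le\lambda^{-1}h(y)$. Hence $h$ is a continuous decreasing bijection of $(0,\infty)$, and (a) follows.

The *standard splitting at size $k$* writes $\xi=\xi'+\xi''$, where $\xi'$ is $\xi\mathbf 1\{\|\xi\|\le u(k)\}$ minus its conditional mean. Both parts are centered, and
$$\mathbb E\|\xi'\|^2\le u(k)^2/k,\qquad\mathbb E\|\xi''\|\le2u(k)/k.\tag{8}$$
For the first bound in (b), apply Doob's $L^2$ inequality to the sums of $\xi'$ and the triangle inequality to the sums of $\xi''$. For the second, use $(\sum\|\xi_i\|^2)^{1/2}\le(\sum\|\xi_i'\|^2)^{1/2}+\sum\|\xi_i''\|$. The upper bound in (c) follows from (b).

For the lower bound, let $y_i=\|\xi_i\|/u(k)$ be i.i.d. at a point $x$ where $k\,\mathbb E\min\{y_1^2,y_1\}\ge1/2$. Put $A_j=\sum_{i\le j}y_i^2$ and $\rho=\mathbb E\sqrt{A_k}$. On $\{A_{j-1}\le1\}$,
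$$\sqrt{A_j}-\sqrt{A_{j-1}}\ge\sqrt{1+y_j^2}-1\ge\tfrac13\min\{y_j^2,y_j\}.$$
This event is independent of $y_j$ and has probability at least $1-\rho$. Summing gives $\rho\ge(1-\rho)/6$, so $\rho\ge1/7$.

For independent random signs $\varepsilon_i$, the Khinchin–Kahane inequality states that $\mathbb E\|\sum\varepsilon_iv_i\|\ge(\frac12\sum\|v_i\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994). With symmetrization, it gives $k\,m(k)\ge\rho\,u(k)/(2\sqrt2)\ge u(k)/20$. ∎

## B Proof of Lemma 2

Expanding the definitions gives
$$U=\frac{\|S\|^2-Q}{k(k-1)}=\|g\|^2-\frac Vk,$$
which proves (a). It also shows that passing is equivalent to $Q<\big(\theta^2+\frac{1-\theta^2}k\big)\|S\|^2$, and the coefficient is at most $\vartheta$. If $\|S-X_i\|\le\omega\|X_i\|$, then $\vartheta\|S\|^2\le\|X_i\|^2\le Q$. This proves (b).

Since $(k-1)V\le\sum\|\xi_i\|^2$, a failing batch has $\theta^2k^2\|g\|^2\le2\sum\|\xi_i\|^2$. Part (c) follows from $k\|a\|\le k\|g\|+\|\sum\xi_i\|$. ∎

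## C Proof of Lemma 3

Let $a=\nabla\ell(x)$, and let $X_i=a+\xi_i$ be an infinite i.i.d. sequence of sample gradients at $x$. Let $G$ be the accepted mean, with $G=0$ if $K'=\infty$. For an index set $J$, put
$$\Sigma_J=\sum_{i\in J}\xi_i,\qquad P_J=\sum_{i\ne j\in J}\langle\xi_i,\xi_j\rangle.$$
Write $I=\{1,\dots,K\}$ and $J_k=\{K+1,\dots,k\}$. Sums and suprema over $k$ run over grid sizes above $K$. The event $R$ depends only on the samples in $I$. By Lemma 1(a),
$$q\,\psi(K)\le b.\tag{9}$$

We use one estimate repeatedly. Let $\xi=\xi'+\xi''$ be any splitting into centered functions of the sample. Put $v_k^2=\mathbb E\|\xi'\|^2/k$ and $\beta=\mathbb E\|\xi''\|$. For $|J|\le k$ and any event $F$,
$$\frac{\mathbb E[\|\Sigma_J\|;F]}k\le\sqrt{\mathbb P(F)}\,v_k+\beta,\qquad\frac{\mathbb E[|P_J|;F]}{k^2}\le\sqrt{2\mathbb P(F)}\,v_k^2+2v_k\beta+\beta^2.\tag{10}$$
To see this, apply Cauchy–Schwarz to the terms containing only $\xi'$, using that the products $\langle\xi_i',\xi_j'\rangle$, $i<j$, are uncorrelated. The other terms of $P_J$ are bounded in absolute value by
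$$2\sum_i\|\xi_i''\|\Big\|\sum_{j\ne i}\xi_j'\Big\|+\sum_{i\ne j}\|\xi_i''\|\|\xi_j''\|,$$
and the two factors in each product are independent.

**Step 1: defining $D$ and $\Xi$.** Off $R$, smoothness, (3) and Lemma 2(a) give
$$\Delta^+-\Delta\le\alpha W,\qquad W:=-\langle a,g\rangle+rU,$$
where $g$ and $U$ belong to the initial batch. Note that $\mathbb EW=-(1-r)\|a\|^2$.

For a batch $J$ of any size $k$,
$$U=2\langle a,g\rangle-\|a\|^2+\frac{P_J}{k(k-1)}.$$
By Lemma 2(a), a passing batch therefore has $\|g\|^2\lesssim\|a\|^2+|P_J|/k^2$. Also $P_{I\cup J_k}=P_I+2\langle\Sigma_I,\Sigma_{J_k}\rangle+P_{J_k}$. Hence, on $R$,
$$\Delta^+-\Delta\le\alpha\big(\|a\|\|G\|+\|G\|^2\big)\le C\alpha\Big(\Gamma+\sup_k\frac{|P_{J_k}|}{k^2}\Big),$$
where
$$\Gamma=\|a\|^2+\frac{|P_I|}{K^2}+\sum_k\frac{\|\Sigma_I\|\|\Sigma_{J_k}\|}{k^2}.$$
Set $D=\Delta^+$ off $R$ and $D=\Delta+C\alpha\Gamma$ on $R$. Set $\Xi^2=C\mathbf 1_R\sup_k|P_{J_k}|/k^2$.

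The supremum is independent of $R$. By (8) and (10), $\mathbb E|P_{J_k}|/k^2\lesssim\psi(k)^2$, which gives the bound on $\mathbb E\,\Xi^2$.

U-statistics $U_j$ with an integrable kernel form a reverse martingale in the sample size $j$ (Berk, 1966). Thus $\mathbb P(\sup_{j\ge j_0}|U_j|>y)\le\mathbb E|U_{j_0}|/y$. Apply this to the kernel $\langle\xi_i,\xi_j\rangle$ on the samples after $I$, with $j_0=\max\{2,\lceil K/10\rceil\}$. We get
$$\mathbb P\Big(\sup_k|P_{J_k}|/k^2>y\Big)\lesssim\psi(K)^2/y.$$
Integrating the tail of the square root gives $\mathbb E\,\Xi\lesssim q\psi(K)\le b$.

Since $|W|\lesssim\|a\|\|\Sigma_I\|/K+\Gamma$, we have
$$\mathbb ED\le\Delta-(1-r)\alpha\|a\|^2+C_0\alpha\mathcal E,\qquad\mathcal E:=\mathbb E\big[\|a\|\|\Sigma_I\|/K+\Gamma;R\big].$$
Now use (10), the independence of $\Sigma_{J_k}$ from the initial batch, and $\sum_kK/k\le10$. For every centered splitting, with $v=v_K$,
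$$\mathcal E\lesssim\sqrt q\,(\|a\|+v)^2+\beta(\|a\|+v+\beta).\tag{11}$$
It remains to prove
$$C_0\mathcal E\le\tfrac{1-r}2\|a\|^2+Cb^2.\tag{12}$$
Let $q_0,\eta\in(0,1/2)$ be small constants, fixed at the end.

**Step 2: the case $q>q_0$.** Lemmas 2(c) and 1(b) give $q\|a\|\lesssim\psi(K)$. The standard splitting at size $K$ has $v,\beta\lesssim\psi(K)$. By (11) and (9), $\mathcal E\lesssim\psi(K)^2/q_0^2\le b^2/q_0^4$, and (12) holds. From now on, assume $q\le q_0$.

**Step 3: a splitting adapted to the test.** For $\tau>0$, let $X'=X\min\{1,\tau/\|X\|\}$ and $a'=\mathbb EX'$. Put $\delta=\omega^2/(4+4\omega^2)$, and choose $\tau$ so that
$$K\,\mathbb E\|X'\|^2+K^2\|a'\|^2=\delta\tau^2.\tag{13}$$
Such a $\tau$ exists. The left side divided by $\tau^2$ is continuous and tends to $0$ as $\tau\to\infty$. As $\tau\to0$, its lower limit is at least $K\,\mathbb P(X\ne0)\ge1-q>\delta$, because an all-zero batch fails.

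Let $\pi=\mathbb P(\|X\|>\tau)$, so that $K\pi\le\delta$. For $i\le K$, define
$$F_i=\Big\{\|X_j\|\le\tau\text{ for all }j\in I\setminus\{i\},\ \ \Big\|\sum_{j\in I\setminus\{i\}}X_j\Big\|\le\omega\tau\Big\}.$$
This event is independent of $X_i$. By (13) and Markov's inequality, $\mathbb P(F_i^c)\le\delta+\delta/\omega^2=1/4$. The events $F_i\cap\{\|X_i\|>\tau\}$ are disjoint, and each lies in $R$ by Lemma 2(b). Therefore
$$K\pi\le4q/3.\tag{14}$$

Let $S',Q'$ be the statistics of the batch $X_1',\dots,X_K'$. Outside an event of probability $q+K\pi\le3q$, this batch equals the original one and passes, so $Q'<\vartheta\|S'\|^2$. Also $\mathbb E(Q')^2\le(\delta^2+\delta)\tau^4\le\tau^4$. By (13) and Cauchy–Schwarz,
$$(1-\vartheta)\delta\tau^2-K^2\|a'\|^2\le\mathbb E\big[Q'-\vartheta\|S'\|^2\big]\le\sqrt{3q}\,\tau^2.$$
If $\sqrt{3q_0}\le(1-\vartheta)\delta/2$, it follows that $\tau\lesssim K\|a'\|$.

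Take $\xi'=X'-a'$, and let $\beta_0=\mathbb E[\|X\|;\|X\|>\tau]$. Then $\beta\le2\beta_0$ and $v\le\tau/K\lesssim\|a\|+\beta_0$. So (11) becomes
$$\mathcal E\lesssim\sqrt{q_0}\,\|a\|^2+\beta_0\|a\|+\beta_0^2,\tag{15}$$
with a constant that does not depend on $q_0$ or $\eta$.

**Step 4: bounding $\beta_0$.** We have $\beta_0\le\pi\|a\|+\beta_1$, where $\beta_1=\mathbb E[\|\xi\|;\|X\|>\tau]$. If $q=0$, then $\beta_0=0$ by (14). Otherwise, split $\|\xi\|$ at $y=u(K/q)$. Cauchy–Schwarz and (14) give
$$\beta_1\le\sqrt\pi\,y\sqrt{q/K}+yq/K\le3\psi(K/q).\tag{16}$$

For the other entry of $b$, write $k_y=1/h(y)$, so that $u(k_y)=y$. Call $y$ *large* if $k_y>n$ or $\psi(k_y)<\eta\|a\|$. The large values form a half-line. For each of them,
$$\mathbb E[\|\xi\|;\|\xi\|\ge y]\le y\,h(y)=\psi(k_y)\le\psi(n)+\eta\|a\|.$$
By monotone convergence, large values of $\|\xi\|$ contribute at most $\psi(n)+\eta\|a\|$ to $\beta_1$. Values up to $2\|a\|$ contribute at most $2\pi\|a\|$. Call the remaining values *moderate*.

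Fix $i\le K$, and condition on a value of $X_i$ with $\|X_i\|>\tau$ and with $y=\|\xi_i\|$ moderate. Then $\|X_i\|\ge y/2$, $k_y\le n$ and $k_y\|a\|\le y/\eta$. For $c_1\in(0,1)$, Lemma 1 gives
$$\mathbb E\max_{l\le c_1k_y}\Big\|\sum_{j\le l,\,j\ne i}X_j\Big\|\le\big(c_1/\eta+4\sqrt{c_1}\big)y.$$
Choose $c_1=c_1(\eta,\theta)$ so that the right side is at most $\omega y/8$. With conditional probability at least $1/2$, the event $F_i$ holds and this maximum is at most $\omega y/2$.

On that event, Lemma 2(b) shows that the test fails at $K$ and at every later grid size up to $c_1k_y$. Hence $R$ occurs and $u(\min\{K',n\})\ge u(c_1k_y)\ge c_1y$. These events are disjoint for different $i$, so
$$\mathbb E\big[u(\min\{K',n\});R\big]\ge\frac{c_1K}2\,\mathbb E\big[\|\xi\|;\ \|X\|>\tau,\ \|\xi\|\text{ moderate}\big].$$
Combining the three ranges with (14) and (16), we obtain
$$\beta_0\le(\eta+2q_0)\|a\|+C_\eta b.$$

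Substituting in (15) gives $\mathcal E\le C(\sqrt{q_0}+\eta)\|a\|^2+C_\eta'(b\|a\|+b^2)$, where $C$ does not depend on $q_0$ or $\eta$. Choose these two constants so that $C_0C(\sqrt{q_0}+\eta)\le(1-r)/4$. Young's inequality applied to $b\|a\|$ then yields (12). ∎

## D Proof of Lemma 4

For (a), take $M=2\max_{j\le n}\|\sum_{i\le j}\xi_i\|+(\sum_{i\le n}\|\xi_i\|^2)^{1/2}$ and apply Lemma 1(b).

For (b), truncate at $y=\sigma n^{1/p}$ and center conditionally, so that $\xi_i=\xi_i'+\xi_i''$. Then $\|\xi_i'\|\le2y$, the conditional second moment of $\xi_i'$ is at most $\sigma^2$, and $\mathbb E\sum_{i\le n}\|\xi_i''\|\le2y$. With $e_i$ the standard basis of $\mathbb R^n$, let $Z_i=(\xi_i',\xi_i'\otimes e_i)$. Then
$$\nu(I)\le\sqrt2\,\Big\|\sum_{i\in I}Z_i\Big\|+2\sum_{i\le n}\|\xi_i''\|.$$

We use the Bernstein inequality of Pinelis (1994). If Hilbert-valued martingale differences $Z_i$ have norms at most $B$, and their conditional second moments sum to at most $v$, then
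$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$
Let $Y_0=\max_I\|\sum_{i\in I}Z_i\|/(y+\sigma\sqrt{|I|})$. A union bound over intervals gives $\mathbb P(Y_0>s)\le2n^2e^{-s/6}$ for $s\ge1$, so $\mathbb EY_0^2\lesssim\log^2n$. Take $M=\sqrt2\,yY_0+2\sum_{i\le n}\|\xi_i''\|$ and $Y=\sqrt2\,\sigma Y_0$. ∎

## E Proof of Theorem 1

Let $a_t=\nabla\ell(x_t)$, and let $n_t=K_1+\dots+K_t$ be the number of samples used before iteration $t$. Put $T=\max\{t:n_t<n\}$. The event $\{t\le T\}$ is known when iteration $t$ starts, and on it $K_t\le n$. Iteration $t\le T$ uses $w_t=\min\{K_{t+1},n-n_t\}$ of the first $n$ samples. Thus
$$n\,\mathbb P\big(\ell(\hat x_n)-\ell^\star>\epsilon\big)=\mathbb E\sum_{t\le T}w_t\mathbf 1\{\Delta_t>\epsilon\}.\tag{17}$$
By Lemmas 2(c) and 4, if a batch of size $k$ within the first $n$ samples fails at $x_t$, then
$$\|a_t\|\lesssim M/k+Y/\sqrt k.\tag{18}$$
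Write $\bar\epsilon=\sqrt{\mu\epsilon}$.

**Samples added after a failure.** Suppose $w_t>K_t$ and $\Delta_t>\epsilon$. The largest grid size $k<w_t$ failed at $x_t$, and $w_t\le2k$. Since $\|a_t\|>\bar\epsilon$, (18) gives $k\lesssim M/\bar\epsilon+Y^2/\bar\epsilon^2$. These sizes are distinct for different $t$, so their sum is geometric:
$$\sum_{t\le T}w_t\mathbf 1\{\Delta_t>\epsilon\}\le\sum_{t\le T}K_t\mathbf 1\{\Delta_t>\epsilon\}+C\Big(\frac M{\bar\epsilon}+\frac{Y^2}{\bar\epsilon^2}\Big).\tag{19}$$

**A logarithmic potential.** Let $\phi_t=\log(1+\Delta_t/\epsilon)$ and $\lambda=(1-r)/\kappa$. By (3), $\lambda\le1/2$. Write $\mathbb E_t$ for expectation given the past, and $b_t$ for the quantity in Lemma 3 at iteration $t$. That lemma and the PL inequality give $\mathbb E_tD\le(1-\lambda)\Delta_t+C\alpha b_t^2$.

Use Jensen's inequality, the subadditivity of $y\mapsto\log(1+y)$, and $\log(1+y^2)\le y$. This yields
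$$\mathbb E_t\phi_{t+1}\le\log\Big(1+\frac{(1-\lambda)\Delta_t}\epsilon\Big)+C\sqrt{\frac\alpha\epsilon}\,b_t\le\phi_t-\frac\lambda2\mathbf 1\{\Delta_t>\epsilon\}+\frac{Cb_t}{\sqrt\kappa\,\bar\epsilon}.$$
Since $b_t\le\psi(K_0)$ and $T<n$, all expectations below are finite. Multiply by $K_t\mathbf 1\{t\le T\}$ and sum:
$$\mathbb E\sum_{t\le T}K_t\mathbf 1\{\Delta_t>\epsilon\}\lesssim\kappa\,\mathbb E\sum_{t\le T}K_t(\phi_t-\phi_{t+1})+\frac{\sqrt\kappa}{\bar\epsilon}\,\mathbb E\sum_{t\le T}K_tb_t.\tag{20}$$

**The total bias.** We have $\sum_{t\le T}K_t=K_0+n_T\le2n$. The new batch sizes reached before iteration $T$ are distinct grid sizes $k<n$, and $u(k)\le\sqrt{k/n}\,u(n)$. The second entry of $b_t$ therefore gives
$$\mathbb E\sum_{t\le T}K_tb_t\le2u(n)+\mathbb E\sum_{t\le T}u(\min\{K_{t+1},n\})\mathbf 1\{K_{t+1}>K_t\}\lesssim u(n).\tag{21}$$

**The potential at a change of batch size.** Summation by parts gives
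$$\sum_{t\le T}K_t(\phi_t-\phi_{t+1})\le K_0\phi_0+\sum_{\substack{1\le t\le T\\K_t>K_{t-1}}}K_t\phi_t.$$
For each $t$ in the last sum, iteration $t-1$ finished within the budget and failed at a size of at least $K_t/2$. By (18) and Lemma 4, both $a_{t-1}$ and the accepted mean have norm $O(M/K_t+Y/\sqrt{K_t})$. Since $\alpha L<2$, so does $a_t$. The PL inequality gives
$$\phi_t\le\log\Big(1+\frac{CM^2}{\bar\epsilon^2K_t^2}\Big)+\frac{CY^2}{\bar\epsilon^2K_t}.$$
For every $A\ge0$, $\sum_{\text{grid }k}k\log(1+A^2/k^2)\lesssim A$. Indeed, the terms are $O(\sqrt{kA})$ for $k\le A$, and at most $A^2/k$ for $k>A$. There are $O(\log n)$ grid sizes up to $n$, so
$$\sum_{t\le T}K_t(\phi_t-\phi_{t+1})\le K_0\phi_0+\frac{CM}{\bar\epsilon}+\frac{CY^2\log n}{\bar\epsilon^2}.\tag{22}$$

Combining (17) with (19)–(22), and using $\kappa\ge1/2$,
$$n\,\mathbb P\big(\ell(\hat x_n)-\ell^\star>\epsilon\big)\lesssim\kappa K_0\phi_0+\frac{\sqrt\kappa\,u(n)}{\bar\epsilon}+\frac{\kappa\,\mathbb EM}{\bar\epsilon}+\frac{\kappa\,\mathbb EY^2\log n}{\bar\epsilon^2}.$$
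Lemmas 4(a) and 1(c) give (4). For $p>2$, use Lemma 4(b), $u(n)\le\sigma\sqrt n$ and $\min\{1,y\}\le\sqrt y$. ∎

## F Proof of Theorem 2

Keep the notation of Appendix E. Let $s=\max\{2,p'\}$ and $k_\epsilon=(\sigma/\epsilon)^s$, and let $q_t$ be the conditional probability that the first test of iteration $t$ fails. Since $\psi(k)\le\sigma k^{-1/s}$ and $2/s\le1$, Lemma 3 gives
$$\mathbb E_t\Delta_{t+1}\le\Delta_t-\frac{1-r}2\alpha\|a_t\|^2+C\alpha\epsilon^2\Big(\frac{k_\epsilon q_t}{K_t}\Big)^{2/s}.$$
For every $\eta>0$ we have $y^{2/s}\le\eta+C_\eta y$. So whenever $\|a_t\|>\epsilon$,
$$\mathbb E_t\Delta_{t+1}\le\Delta_t-c\alpha\epsilon^2+C\alpha\epsilon^2k_\epsilon\,q_t/K_t.$$

Let $H$ be the minimum of $T+1$ and the first $t$ with $\|a_t\|\le\epsilon$. Each grid size fails at most once, so $\mathbb E\sum_{t<H}q_t/K_t\le11/K_0$. Summing over $t<H$ gives $\mathbb EH\lesssim N$.

Suppose none of $x_0,\dots,x_T$ has gradient norm at most $\epsilon$. Then $H=T+1$. Each $w_t$ is at most $K_0$, or at most twice a size that failed within the budget. By (18),
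$$n=\sum_{t\le T}w_t\lesssim H\big(K_0+M/\epsilon+Y^2/\epsilon^2\big).$$
With probability at least $0.9$, each of $H$, $M$ and $Y^2$ is at most 30 times its mean. On that event, Lemma 4 gives
$$n\lesssim\begin{cases}N\big(K_0+\sigma n^{1/p}/\epsilon\big),&p\le2,\\N\big(K_0+\sigma n^{1/p}\log n/\epsilon+\sigma^2\log^2n/\epsilon^2\big),&p>2.\end{cases}$$
This is false for the stated $n$, taken with sufficiently large hidden factors. ∎

## G Proof of Theorem 3

Let $\rho=\psi(n)/40$ and $f(x;z)=\mu x^2/2-zx$. In the two problems, $z=\pm4n\rho$ with probability $1/(4n)$, and $z=0$ otherwise. The triangle inequality and the variance bound show that both error curves are at most
$$2\rho\min\{1,\sqrt{n/k}\}\le\psi(k)/20\le m(k),$$
where we used Lemma 1.

With probability at least $3/4$, all $n$ samples are zero. The output then has the same law in both problems. The two gaps at a point $x$ are $(\mu x\mp\rho)^2/(2\mu)$, and one of them is at least $\rho^2/(2\mu)$. Since $\rho\ge m(n)/160$, the claim follows. ∎

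## H Proof of Theorem 4

Couple the algorithm with SGD at the fixed batch size $K_0$. The two agree until a test fails. In the fixed-batch process, $a_{t+1}=(1-\alpha L)a_t-\alpha L\bar\xi_t$, where the $\bar\xi_t\sim\mathcal N(0,\frac{\sigma^2}{K_0d}I)$ are independent. Hence $a_t$ and $g_t=a_t+\bar\xi_t$ are Gaussian with scalar covariance matrices, and
$$\mathbb E\|a_t\|^2=(1-\alpha L)^{2t}\|a_0\|^2+\big(1-(1-\alpha L)^{2t}\big)s^2\ge s^2,$$
$$\mathbb E\|g_t\|^2\ge\frac2{2-\alpha L}\cdot\frac{\sigma^2}{K_0}.$$

Let $Z$ be Gaussian with covariance $vI$, where $v>0$, and let $E=\mathbb E\|Z\|^2\ge dv$. Its Laplace transform satisfies $\mathbb Ee^{-\lambda\|Z\|^2}\le\exp(-\lambda E+2\lambda^2vE)$ for $\lambda>0$. Taking $\lambda=\eta/(4v)$ gives
$$\mathbb P\big(\|Z\|^2\le(1-\eta)E\big)\le e^{-\eta^2d/8}.$$
The sample variance $V_t$ is $\sigma^2$ times a normalized chi-square variable with $d(K_0-1)$ degrees of freedom. So $\mathbb P(V_t\ge(1+\eta)\sigma^2)\le e^{-\eta^2d/8}$ for $\eta\le1$.

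Because $2\theta^2>2-\alpha L$, we can choose $\eta\in(0,1/2]$ with
$$1+\eta<(1-\eta)\frac{2\theta^2}{2-\alpha L}.$$
Outside an event of probability $3e^{-\eta^2d/8}$, the test at iteration $t$ then passes, and $\Delta_t=\|a_t\|^2/(2L)\ge s^2/(4L)$. A union bound finishes the proof with $c=\eta^2/16$. ∎

## I Proof of Theorem 5

**Forcing the batch to grow.** Suppose that for $H$ consecutive iterations the sample gradients are $a_t+\xi e_2$. Here $a_t\perp e_2$, $\|a_t\|\le A\le\sigma$, and $\xi$ is a symmetric scalar. Let $\Lambda=1+\log(H\sigma/A)$, and assume $H\ge C\Lambda$. We construct two laws with $\mathbb E|\xi|^p\le\sigma^p$ under which, with probability at least $0.9$, these iterations use at least
$$c\,(H\sigma/A)^{p'}\Lambda^{1-p'}\qquad\text{and}\qquad c\,H\sigma^2/A^2\tag{23}$$
samples, respectively.

Condition on the magnitudes in a batch of size $K$. By Markov's inequality, $(\sum\xi_i)^2\le\vartheta^{-1/2}\sum\xi_i^2$ with probability at least $1-\sqrt\vartheta$. Also $Q\ge\sum\xi_i^2$ and $\|S\|^2\le K^2A^2+(\sum\xi_i)^2$. With $C_1=(1-\sqrt\vartheta)^{-1/2}$, Lemma 2(b) gives
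$$\mathbb P(\text{the batch fails})\ge(1-\sqrt\vartheta)\,\mathbb P\Big(\sum\xi_i^2\ge C_1^2K^2A^2\Big).\tag{24}$$

For the first law, let $\lambda=C_2\Lambda/H\le1$ with $C_2\ge1$, and define $y_*$ by $p'\lambda Ay_*^{p-1}=\sigma^p$. Let $|\xi|=\min\{\lambda A/\Upsilon,y_*\}$, where $\Upsilon$ is uniform on $(0,1)$. Then $\mathbb E|\xi|^p\le\sigma^p$. For $K\le K_*:=y_*/(C_1A)$, each sample has $|\xi_i|\ge C_1KA$ with probability $\lambda/(C_1K)$. By (24), the failure probability is at least $c\lambda$.

There are $O(\Lambda)$ grid sizes up to $K_*$, and each fails at most once. So the expected number of these iterations that start with $K\le K_*$ is $O(\Lambda/\lambda)$. This is at most $H/20$ if $C_2$ is large. With probability at least $0.9$, at least $H/2$ iterations therefore use more than $K_*$ samples each. This gives the first bound in (23).

For the second law, take $\xi=\pm\sigma$. By (24), the failure probability is at least $c$ whenever $K\le\sigma^2/(C_1A)^2$, and the same argument applies.

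**Part (a).** On $\mathbb R^2$, take $f(x;\xi)=\frac\mu2x_{(1)}^2+\xi x_{(2)}$, where $x_{(j)}$ is the $j$-th coordinate, and start with gap $4\epsilon$. The first coordinate follows exact gradient descent. The gap exceeds $\epsilon$ for $H=\lfloor\kappa/4\rfloor$ iterations. Apply (23) with $A=\sqrt{8\mu\epsilon}$.

**Part (b), $p\ge2$.** Let $\ell$ depend only on $x_{(1)}$. Let it equal $Lx_{(1)}^2/2$ for $|x_{(1)}|\le2\epsilon/L$, and continue linearly with slope $\pm2\epsilon$ outside. Take $f=\ell+\xi x_{(2)}$, and start with the largest allowed gap. The gradient norm stays $2\epsilon$ for $H\asymp\Delta_0/(\alpha\epsilon^2)$ iterations. The two bounds in (23), with $A=2\epsilon$, give $\widetilde\Omega(\epsilon^{-3p'})$ and $\Omega(\epsilon^{-4})$.

**Part (b), $p<2$.** We first make the method walk uphill. Use the same $\ell$ on $\mathbb R^3$, and define
$$y_t=(2\epsilon/L,0,0)+2\alpha\epsilon t\,(1,0,1),\qquad v=(-4\epsilon,0,-2\epsilon).$$
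Start at $x_0=y_0$, whose gap is $2\epsilon^2/L$. Let $\pi=C_3(\epsilon/\sigma)^{p'}$ and $H=\lfloor1/(10\pi K_0)\rfloor$.

Choose smooth bumps $\chi_t$ with values in $[0,1]$. Each equals $1$ near $y_t$, is supported in the ball of radius $\alpha\epsilon$ around $y_t$, and has gradient norm at most $2/(\alpha\epsilon)$. Their supports are disjoint. Set
$$f(x;\zeta,\xi)=\ell(x)+\zeta\sum_{t<H}\chi_t(x)\langle v,x-y_t\rangle+\xi x_{(2)}\Big(1-\sum_{t<H}\chi_t(x)\Big).$$
Here $\zeta=1$ with probability $1-\pi$, and $\zeta=1-1/\pi$ otherwise. The independent variable $\xi$ has the first law above, with $\sigma/6$ in place of $\sigma$ and $A=2\epsilon$. The noise is centered, and its norm is at most $3|\zeta|\|v\|+3|\xi|$. Since $\mathbb E|\zeta|^p\le2\pi^{1-p}$, condition $(M_p)$ holds for a large constant $C_3$.

With probability at least $0.9$, the first $HK_0$ samples all have $\zeta=1$. Each of these sample gradients equals $-2\epsilon(1,0,1)$, so every test passes and $x_H=y_H$.

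From then on, the third coordinate is constant and the iterates avoid all the bumps. The gradient norm stays $2\epsilon$ for $H$ more iterations, while the first coordinate returns to its initial value. Since $H\asymp\epsilon^{-p'}$, (23) gives $\widetilde\Omega(\epsilon^{-p'(p'+1)})$ samples with overall probability at least $0.8$. ∎
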